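# Minimax inference for sustained threshold policies with diffusive treatments: frequent visits restore the root-n rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold policy raises every dose below a level $\delta$ to $\delta$. The resulting atom prevents root-$n$ estimation in the nonparametric model, and prevents uniformly consistent estimation if the dose response is only known to be continuous. This paper shows that both obstacles disappear for a diffusive dose that is measured often enough.

The model is Markov. A scalar dose follows an unknown nondegenerate diffusion, coupled to a finite-state time-varying confounder whose final value determines the outcome. The volatility is bounded and has bounded slope in the dose, and there is baseline overlap near $\delta$. The drift and transition hazards are bounded, with no bound on their smoothness.

When the clamp is applied and the process is recorded at $K$ equally spaced visits, the minimax absolute risk and honest expected length are of order
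$$n^{-1/2}+K^{-3/10}n^{-2/5},$$
uniformly in $K$, up to a factor $\log^3 n$ in the second term. Root-$n$ inference thus begins near $K=n^{1/3}$ and persists under continuous enforcement. For a single clamp with $K$ follow-up visits, the order is $n^{-1/2}+(nK)^{-2/5}$, up to a factor $\log n$ in the second term. The estimator passes weights between observed trajectories and uses no smoothness constants.

## 1 Introduction

A threshold intervention keeps a continuous treatment above a floor by applying the clamp $d_\delta(y)=\max\{y,\delta\}$ to its natural value. It is a founding example of a modified treatment policy [Taubman et al., 2009, Young et al., 2014], yet it lies outside the regular theory of such policies. Díaz et al. [2023, Section 4] observe that its mean outcome is not pathwise differentiable in the nonparametric model.

CausalSmith [2026] quantifies the loss for one clamp and finitely many strata. At a fixed interior threshold, the minimax rate is $n^{-\beta/(2\beta+1)}$ for a $\beta$-Hölder regression. Under continuity alone, the minimax risk does not tend to zero.

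The motivating interventions are sustained over many visits. Each visit creates another atom, so one might expect the problem to become harder. This paper shows that it becomes easier when the dose moves continuously and randomly, as in diffusion models of physiological measurements.

The dose $A_t$ and a finite health state $X_t$ form a time-inhomogeneous Markov process on $[0,1]$. The state affects the drift and volatility of the dose, and the dose affects the hazards of the state, including death. The outcome is a function of $X_1$. Drift and hazards are bounded but may oscillate arbitrarily fast. The volatility is bounded above and below and has bounded slope in the dose. Baseline doses near $\delta$ have density bounded below in each living state.

The first main result concerns the clamp applied at each of $K$ equally spaced visits. Theorem 1 places the minimax risk and honest expected length between constant multiples of
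$$n^{-1/2}+\rho_{n,K}\quad\text{and}\quad n^{-1/2}+\rho_{n,K}\log^3n,\qquad \rho_{n,K}=K^{-3/10}n^{-2/5}.$$
The rate is exactly $n^{-1/2}$ for $K\ge n^{1/3}\log^{10}n$, and it is slower for $K=o(n^{1/3})$. The theorem includes $K=\infty$, where the dose is reflected at $\delta$.

The second main result returns to a single clamp at baseline, in the same model. Theorem 2 shows that passive follow-up measurements alone restore the root-$n$ rate. Up to a logarithmic factor, $n^{1/4}$ of them are necessary and sufficient.

A heuristic explains the exponents of Theorem 1. The clamp binds at visit $k$ with probability of order $k^{-1/2}$. These probabilities sum to $\sqrt K$, while their squares sum to $\log K$. Diffusion makes the value of the policy almost twice differentiable in the current dose, so borrowing from units within distance $h$ of $\delta$ costs a bias of about $\sqrt K h^2$. The borrowed units are needed for about one interval, of length $1/K$, after which they have dispersed among many other units. The added variance is therefore about $1/(Knh)$. Balancing the two terms gives $\rho_{n,K}$. The main work is to control weights that depend on the data at every earlier visit.

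**Standing conditions.** The number of living states $J\ge1$, the class constant $B\ge2J$, the threshold $\delta$ and the level $\alpha\in(0,1/2)$ are fixed. Units are independent and identically distributed. Constants never depend on $n$ or $K$.

Section 2 reviews related work. Sections 3 and 4 give the model and the procedures, Section 5 states the results, and Section 6 discusses their scope. Proofs are in the appendices.

## 2 Related work

The closest antecedent is CausalSmith [2026], which supplies the decision criteria used here and the view of the error as an atom mass times a local regression error. Regular inference for modified treatment policies assumes piecewise smooth invertibility [Haneuse and Rotnitzky, 2013, Díaz et al., 2023], which the clamp violates. Koo et al. [2026] treat positivity violations by partial identification. Mou et al. [2023] give instance-optimal rates for single-stage linear functionals without overlap over kernel classes.

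For deterministic continuous actions and horizon $H$, Kallus and Uehara [2020] obtain mean squared error $n^{-4/(H+4)}$ in general and $n^{-4/5}$ under Markov dynamics. They assume smoothness in the action, and their bound in the Markov case grows polynomially in $H$. Here the follow-up period is fixed, and the rate improves as the visits become denser.

Christensen, Strauch and Trottner [2021] estimate the long-run cost of reflecting a scalar diffusion at a nearly parametric rate. Their diffusion is ergodic, time-homogeneous and continuously observed, so the cost is an explicit function of the invariant density. That reduction is unavailable with time-dependent coefficients, a coupled confounder and discrete visits. I know of no earlier minimax theory for threshold policies with a growing number of visits.

Several ingredients are borrowed. Redistributing weight among observed units goes back to Efron [1967]. Joining observed transitions to evaluate a policy appears in Fonteneau et al. [2010]. Read backward, the estimator is a sequential regression in the sense of Bang and Robins [2005]. Gradient bounds by coupling follow Lindvall and Rogers [1986] and Cranston [1991]. Studying squared weights through two replicas is familiar from particle methods [Del Moral, 2004].

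## 3 Setup and assumptions

The state space is $\{0,1,\dots,J\}$, where $0$ is absorbing and represents death.

**Definition 1** (Natural dynamics). *The dose $A_t\in\mathbb R$ solves*
$$dA_t=b(t,X_t,A_t)\,dt+\sigma(t,X_t,A_t)\,dW_t,$$
*and $X_t$ jumps from $x$ to $x'$ at rate $\lambda_{xx'}(t,A_t)$, with $\lambda_{0x'}=0$. The initial value, the Brownian motion and the Poisson noise driving the jumps are independent. The outcome is $Y=f(X_1)$, where $f$ is known, $f\ge0$, $f(0)=0$ and $\max f=1$.*

The choice $f(x)=\mathbf 1\{x\ne0\}$ gives survival. The dose is continued after death only for notational convenience.

**Assumption 1** (Bounded nondegenerate dynamics). *The coefficients are Lipschitz in $(t,y)$ and satisfy*
$$|b|\le B,\qquad \sum_{x'\ne x}\lambda_{xx'}\le B,\qquad B^{-1}\le\sigma^2\le B,\qquad |\partial_y\sigma^2|\le B .$$

Apart from the last inequality, no bound is placed on the Lipschitz constants. That qualitative condition makes the equations well posed and enters none of the bounds.

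**Assumption 2** (Baseline overlap). *For each $x\ge1$ and each interval $I\subset[\delta-1,\delta+1]$, one has $P(X_0=x,\ A_0\in I)\ge|I|/B$.*

Write $\mathcal M$ for the class of models satisfying Assumptions 1 and 2.

**Definition 2** (Visit data). *For finite $K$, each of $n$ units is observed under the natural dynamics at the times $k/K$, $0\le k\le K$. A visit records the state and, if the unit is alive, the dose. For $K=\infty$, these are recorded at all times.*

**Definition 3** (Clamp targets). *The sustained target $\theta_K$ is the mean of $Y$ when the dose is reset to $d_\delta(A_t)$ at each time $t=k/K$, $0\le k<K$, and Definition 1 governs the process between visits. For $K=\infty$, the dose is clamped at time zero and then reflected upward at $\delta$. The one-time target $\theta^{\rm once}$ is the mean of $Y$ when the clamp is applied at time zero only.*

These are causal means. The intervention changes the current dose and leaves the structural equations and their noise unchanged. The process $X$ is a time-varying confounder affected by earlier treatment.

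**Definition 4** (Minimax criteria). *For either target $\theta$, let $R^\star_{n,K}=\inf_{\widehat\theta}\sup_{\mathcal M}\mathbb E|\widehat\theta-\theta|$. Let $L^\star_{n,K}$ be the infimum of the worst-case expected length over intervals with coverage at least $1-\alpha$ throughout $\mathcal M$. All procedures use the data of Definition 2.*

## 4 Estimation and honest intervals

From now on, doses are measured from the threshold, so that $\delta=0$.

**Definition 5** (Working grid and bandwidths). *Set*
$$\begin{aligned}
N&=\min\{K,\lfloor n^{21/20}\rfloor\},& h&=(nN^2)^{-1/5}&&\text{for }\theta_K,\\
N&=\min\{K,\lfloor n^{1/3}\rfloor\},& h&=(nN)^{-1/5}&&\text{for }\theta^{\rm once}.
\end{aligned}$$
*Put $\Delta=1/N$. For $0\le k\le N$, let $t_k=\lfloor kK/N\rfloor/K$, or $t_k=k/N$ if $K=\infty$. Finally, put*
$$\varepsilon=\frac1{\lceil n/\log^2n\rceil},\qquad \gamma(y)=\frac{\Delta}{\Delta+|y|^3}.$$

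The grid times are visit times, and their gaps lie in $[\Delta/2,2\Delta]$. Write $Z_{ki}=(X_{ki},y_{ki})$ for the state and dose of unit $i$ at time $t_k$. Partition $[-1,1)$ into intervals of length $\varepsilon$. A *cell* consists of the living units that have a common state and whose doses lie in a common interval.

**Algorithm 1** (Redistribution estimator). Give each unit weight $w_{-1,i}=1/n$. For $k=0,\dots,N-1$, discard the weights of dead units. Then move the weights of all living units simultaneously, using the first rule that applies.

1. *Floor transfer.* Suppose the clamp is in force at $t_k$ and $y_{ki}<0$. The two *donor sets* are the units in the same state with doses in $[-h,0)$ and in $[0,h)$. Let $\bar y_-$ and $\bar y_+$ be their mean doses. Spread the fraction $\bar y_+/(\bar y_+-\bar y_-)$ of the unit's weight evenly over the first set, and the rest evenly over the second. If either set is empty, the unit keeps its weight.
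2. *Sharing.* If $y_{ki}\in[-1,1)$, spread the fraction $\gamma(y_{ki})$ of the weight evenly over the unit's cell, and keep the rest.
3. Otherwise the unit keeps its weight.

Denote this update of the row vector of weights by $w_k=w_{k-1}T_k$. Output $\widehat\theta=\sum_iw_{N-1,i}Y_i$.

A floor transfer sends weight to doses whose mean is exactly the threshold. Sharing then dilutes the large weights that the donors have received.

**Algorithm 2** (Honest interval). With $C_*$ and $\bar r$ from the relevant theorem below, output
$$\mathrm{CI}=[\widehat\theta-C_*\bar r/\alpha,\ \widehat\theta+C_*\bar r/\alpha]\cap[0,1].$$

## 5 Main statistical results

**Theorem 1** (Sustained clamp frontier). *There are positive constants $c,C_*,n_0$, depending only on $(J,B,\alpha)$, such that the following holds for all $n\ge n_0$ and all $K\in\{1,2,\dots,\infty\}$. For the target $\theta_K$ over $\mathcal M$, put*
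$$r=n^{-1/2}+K^{-3/10}n^{-2/5},\qquad \bar r=n^{-1/2}+K^{-3/10}n^{-2/5}\log^3n .$$
*Then*
$$c\,r\le R^\star_{n,K}\le\sup_{\mathcal M}\mathbb E|\widehat\theta-\theta_K|\le C_*\bar r,\qquad c\,r\le L^\star_{n,K}\le 2C_*\bar r/\alpha,$$
*and the interval of Algorithm 2 has coverage at least $1-\alpha$ throughout $\mathcal M$.*

**Theorem 2** (One-time clamp with follow-up). *The same conclusions hold for the target $\theta^{\rm once}$ over $\mathcal M$, with*
$$r=n^{-1/2}+(nK)^{-2/5},\qquad \bar r=n^{-1/2}+(nK)^{-2/5}\log n .$$

The lower bounds hold even if the dose is known to be a Brownian motion and only the death hazard is unknown. Table 1 lists the resulting regimes.

| Regime | Sustained clamp | One-time clamp |
|---|---|---|
| Rate $n^{-2/5}$, up to logarithms | $K$ fixed | $K$ fixed |
| Root-$n$ rate impossible | $K=o(n^{1/3})$ | $K=o(n^{1/4})$ |
| Rate exactly $n^{-1/2}$ | $n^{1/3}\log^{10}n\le K\le\infty$ | $n^{1/4}\log^{5/2}n\le K\le\infty$ |

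Table 1: Regimes for the minimax risk and honest expected length over $\mathcal M$.

For fixed $K$, the exponent is that of CausalSmith [2026] with $\beta=2$. Here the smoothness is produced by the diffusion. In the root-$n$ regime the post-policy law still has an atom at the threshold at time zero, so the gain does not come from restoring positivity.

## 6 Discussion, limitations, and open questions

Neither nondegeneracy nor the Markov property can simply be dropped, as the continuity-only construction of CausalSmith [2026] shows. Suppose that constant dose paths are allowed, or that the hazard may depend on the dose $y$ in force at time zero. Take $(X_0,A_0)$ uniform on $\{1,\dots,J\}\times[-1,1]$, and compare the death hazards $1$ and $1+(1-|y|/\eta)_+$. The sample laws are within total variation $n\eta$, while the targets differ by at least $(e^{-1}-e^{-2})/(2J)$. Letting $\eta\to0$ bounds the minimax risk away from zero for all $n$ and $K$.

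**Limitations.** The dose is scalar, the confounder has finitely many states, and the outcome depends on the dose through those states. The lower bounds beyond $n^{-1/2}$ use the fact that deaths are recorded only at visits. A logarithmic gap remains in the nonparametric term. The interval depends on $(J,B)$ through a constant that is not computed here.

**Open questions.** The first is a limit law and an efficiency bound in the root-$n$ regime, which would give sharper intervals. The second is the frontier for continuous time-varying confounders.

# Appendices

## A Auxiliary results

This appendix treats the sustained policy. The sample size is large, $\lesssim$ hides constants depending only on $(J,B)$, and primes denote derivatives in the dose. Put
$$\ell=\log n,\qquad \zeta=C_0\sqrt{\Delta\ell},\qquad \Lambda=\ell(1+\varepsilon N),\qquad \rho=\rho_{n,N},$$
where $C_0$ is a sufficiently large constant depending on $(J,B)$. Since $N\le n^{21/20}$,
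$$\begin{gathered}
\varepsilon\le h\le\zeta/2,\qquad h^2\le\Delta/2,\qquad nh\ge n^{0.38},\qquad n\varepsilon\ge\ell^2/2,\\
\zeta\ge 1/n,\qquad \Lambda\lesssim n^{1/20}\ell^3,\qquad \rho=\sqrt Nh^2=\{\Delta/(nh)\}^{1/2}.
\end{gathered}\tag{1}$$

**Gaussian bounds.** With the state frozen, the generator of the dose is $\partial_y(\tfrac12\sigma^2\partial_y)+(b-\tfrac12\partial_y\sigma^2)\partial_y$. It is uniformly elliptic with bounded coefficients. By Aronson [1968], its transition density over a time span $s\le1$ lies between
$$C^{-1}s^{-1/2}e^{-C(\tilde y-y)^2/s}\qquad\text{and}\qquad Cs^{-1/2}e^{-(\tilde y-y)^2/(Cs)}.\tag{2}$$

In the full model, decompose by the number $m$ of state changes. The Gaussian upper bounds convolve, and the $m$th term carries a factor at most $(C_1s)^m/m!$ for a constant $C_1$. The upper bound in (2) therefore holds for the dose in the full model, with a larger $C$.

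Paths without a state change contribute at least $e^{-B}$ times the frozen density. The lower bound in (2) and Assumption 2 then give
$$P(X_t=x,\ A_t\in I)\gtrsim|I|\qquad(x\ge1,\ I\subset[-1,1],\ t\le1).\tag{3}$$

Over one grid interval, the mean squared dose increment and the probability of a state change are both $\lesssim\Delta$. Hence
$$\operatorname{Var}\{F(Z_{k+1,i})\mid Z_{ki}\}\lesssim\Delta(\|F\|_\infty^2+\|F'\|_\infty^2).\tag{4}$$

**Good events.** Let $\Omega_k$ be the event on which, at time $t_k$:

- every cell has at least $c_0n\varepsilon$ units;
- every donor set has at least $c_0nh$ units;
- if $k\ge1$, then $|y_{ki}-y_{k-1,i}|\le\zeta/2$ for all $i$.

For $c_0$ small and $C_0$ large, (2), (3), the binomial Chernoff bound and a union bound give $P(\bigcup_k\Omega_k^c)\lesssim1/n$.

In the proofs, redefine the weights by
$$u_{ki}=w_{k-1,i}\mathbf 1\{X_{ki}\ne0\}\mathbf 1_{\Omega_k},\qquad w_k=u_kT_k .$$
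This changes nothing on $\bigcap_k\Omega_k$. The weights are adapted, nonnegative and sum to at most one. The vector $w_k$ charges only doses at least $-h$. For $k\ge1$, the vector $u_k$ therefore charges only doses at least $-\zeta$. Define
$$M_k(r)=\sum_iu_{ki}\mathbf 1\{y_{ki}\le r\},\qquad q_k=\mathbb E\sum_iw_{ki}^2,\qquad Q=\Delta\sum_kq_k,\qquad \Gamma=\sum_k\mathbb E\sum_iu_{ki}\gamma(y_{ki})^{2/3},$$
where $k$ runs over $0,\dots,N-1$.

**Value function.** Let $V(t,x,y)\in[0,1]$ be the mean outcome from $(x,y)$ at time $t$, with clamps at the grid times in $(t,1)$. Thus $V(t,0,y)=0$ and $V(1,x,y)=f(x)$.

On each interval $[t_k,t_{k+1})$, $V$ is a classical solution of the backward Kolmogorov system, with $V'$ and $V''$ bounded away from the right endpoint. This is the standard existence theorem for uniformly parabolic systems with bounded Hölder coefficients and bounded continuous data [Friedman, 1964]. Collecting the jump terms in a function $g$ gives
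$$\partial_tV+\tfrac12\sigma^2V''+bV'=-g,\qquad|g|\le B,\qquad V(t_{k+1}-,x,y)=V(t_{k+1},x,y_+).\tag{5}$$
Put $\theta^{\rm grid}=\mathbb EV(0,X_0,(A_0)_+)$. It equals $\theta_K$ when $N=K$.

The first two lemmas control the bias. Repeated clamping makes $V$ nearly flat at the threshold.

**Lemma 1** (Gradient bounds). *For all $t$ and $x$:*

1. $|V'(t,x,y)|\lesssim1$ *for all $y$;*
2. $|V'(t,x,y)|\lesssim\ell(y+\zeta)$ *for $y\ge-\zeta/2$.*

*Proof.* Fix $y^1<y^2$. Run independent solutions $A^1,A^2$ of the dose equation with the state frozen at $x$. Start them from $y^1,y^2$ at time $t$ and clamp them at later grid times. Put $D=A^2-A^1$, and let $\tau$ be the first time that $D=0$, capped at $1$. A clamp keeps $D$ nonnegative and cannot increase it.

By (5), $V(s,x,A^j_s)$ does not jump at grid times. For any stopping time $\tau_1\le\tau$, Itô's formula therefore gives
$$|V(t,x,y^2)-V(t,x,y^1)|\le2B\,\mathbb E(\tau_1-t)+\mathbb E\big|V(\tau_1,x,A^2_{\tau_1})-V(\tau_1,x,A^1_{\tau_1})\big|.\tag{6}$$
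The last difference vanishes on $\{\tau_1=\tau\}$.

*Step 1: the global bound.* The process $D$ has drift at most $2B$ and quadratic variation rate at least $2/B$. With $\kappa=3B^2$, the process $1-e^{-\kappa D}$ has drift at most $-e^{-\kappa D}$. Thus $e^{1-s}(1-e^{-\kappa D_s})$ has drift at most $-1$. It follows that
$$\mathbb E(\tau-t)\lesssim D_t,\qquad \mathbb E\min(D_{s\wedge\tau},1)\lesssim D_t.\tag{7}$$
Taking $\tau_1=\tau$ in (6) proves part 1.

*Step 2: a supersolution near the threshold.* Let $s_0\le1/(2e)$ be a small constant. By part 1, we may assume $y^1\ge-\zeta/2$ and $y^2+\zeta\le s_0/4$, so that $\zeta\le s_0/2$. Put
$$S=A^1+A^2+2\zeta,\qquad \Psi=2DS\log(1/S)-D^2 .$$
Let $\tau_1$ be the earliest of $\tau$, the first time that $S\ge s_0$, and the first time that $A^1=-\zeta$. Up to and including $\tau_1$, we have $0\le D\le S\le2s_0$, and hence $\Psi\ge DS$.

The derivative of $\Psi$ in $A^1$ is $-2(S-D)\log(1/S)\le0$. So clamping $A^1$ alone cannot increase $\Psi$, and clamping both processes sets $\Psi$ to zero.

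Between grid times, write $\sigma_j=\sigma(s,x,A^j_s)$. The second-order part of the drift of $\Psi$ is
$$-(\sigma_1^2+\sigma_2^2)(1+D/S)+2(\sigma_2^2-\sigma_1^2)\{\log(1/S)-1\}.$$
Now $|\sigma_2^2-\sigma_1^2|\le BS$ and $|\nabla\Psi|\lesssim S\log(1/S)$. The full drift is therefore at most $-1/B$ if $s_0$ is small. Since $S_t\ge\zeta\ge1/n$,
$$\mathbb E(\tau_1-t)/B+\mathbb E\Psi_{\tau_1}\le\Psi_t\lesssim\ell(y^2+\zeta)D_t .$$
On $\{S_{\tau_1}\ge s_0\}$ we have $D_{\tau_1}\le\Psi_{\tau_1}/s_0$. By (6) and part 1, it remains to show that
$$\mathbb E[D_{\tau_1};\,A^1_{\tau_1}=-\zeta]\lesssim\zeta D_t.\tag{8}$$

*Step 3: deep excursions.* Let $\vartheta=\sqrt{\ell/\Delta}\ge1$, and let $s$ be $t$ or a later grid time. Until $\tau$ or the next grid time, the process
$$(1-e^{-\kappa\vartheta D_u})\exp\{-\vartheta(A^1_u-A^1_s)-2B\vartheta^2(u-s)\}$$
is a supermartingale. Indeed, the exponential factor has nonpositive drift. The remaining terms are at most a positive multiple of $-\kappa\vartheta/B+2B+B\vartheta$, which is nonpositive.

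If $A^1$ reaches $-\zeta$ in this interval, it has fallen by at least $\zeta/2$. The exponential factor is then at least $n^{C_0/2-4B}$. Also $D\le1$ through $\tau_1$, so $D\lesssim1-e^{-\kappa\vartheta D}\le\kappa\vartheta D$. Optional stopping, (7) and summation over the intervals bound the left side of (8) by a constant times $N\vartheta n^{4B-C_0/2}D_t$. This is at most $\zeta D_t$ when $C_0\ge8B+6$. Letting $y^2\downarrow y^1$ proves part 2. ∎

**Lemma 2** (Cost of a floor transfer). *If $\omega$ is a probability measure on $[-h,h]$ with mean zero, then*
$$\Big|\int V(t_k,x,y)\,\omega(dy)-V(t_k,x,0)\Big|\lesssim h^2\ell^{3/2}.$$

*Proof.* Let $\nu$ be $\omega$ minus the unit mass at zero. Let $\nu_s$ be its convolution with the centered Gaussian density of variance $\int_{t_k}^{t_k+s}\sigma^2(u,x,0)\,du$. Put $H(s)=\int V(t_k+s,x,y)\nu_s(y)\,dy$. We must bound $|H(0+)|$.

Suppressing the arguments $(t_k+s,x)$, equation (5) gives
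$$\frac{dH}{ds}=\int\big[\tfrac12\{\sigma^2(0)-\sigma^2(y)\}V''-bV'-g\big]\nu_s\,dy .$$
Integrating the first term by parts and using Lemma 1 yields
$$|dH/ds|\lesssim\int(|\nu_s|+|y||\nu_s'|)\,dy.$$

For $s<h^2$, the right side is $\lesssim1+h/\sqrt s$. For $s\ge h^2$, use the fact that $\nu$ annihilates affine functions. Taylor's formula gives
$$|\nu_s(y)|+\sqrt s\,|\nu_s'(y)|\lesssim h^2s^{-3/2}e^{-y^2/(Cs)},$$
so $|dH/ds|\lesssim h^2/s$. The total variation of $H$ is therefore $\lesssim h^2\ell$.

At the endpoint $s=t_{k+1}-t_k$, we have $s\asymp\Delta$, $s\ge h^2$ and $\int\nu_s=0$. Hence (5) and part 2 of Lemma 1 give
$$|H(s-)|\le\int|V(t_{k+1},x,y_+)-V(t_{k+1},x,0)|\,|\nu_s|\,dy\lesssim\ell\int|y|(|y|+\zeta)|\nu_s|\,dy\lesssim h^2\ell^{3/2}.$$
This proves the lemma. ∎

The remaining lemmas concern the weights.

**Lemma 3** (Mass near the threshold). *For $r\ge\zeta$,*
$$\sum_k\mathbb EM_k(r)\lesssim Nr\Lambda,\qquad \sum_k\mathbb EM_k(\zeta)^2\lesssim\ell\Lambda^2+NQ,\qquad \Gamma\lesssim N^{2/3}\ell^{1/2}\Lambda .$$

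*Proof.* Since $M_k\le1$, the term $k=0$ is harmless. For the same reason, the first bound is trivial if $r>1$, and the second is trivial if $\zeta>1$.

Fix $k\ge1$ and $\zeta\le r\le1$. For $t\le t_k$, define
$$U(t,x,y)=\frac r{\sqrt v}\exp\Big\{-\frac{(y+r)^2}{2v}\Big\},\qquad v=9r^2+\int_t^{t_k}\sigma^2(u,x,0)\,du\asymp r^2+t_k-t .$$
Then $\partial_tU+\tfrac12\sigma^2(t,x,0)U''=0$ and $U+|U'|+|y||U''|\lesssim r/v$. By Assumption 1, the drift of $U(t,X_t,A_t)$, including the jump terms, is $\lesssim r/v$. Its time integral is $\lesssim r\ell$.

The function $U$ is concave on $[-h,h]$ and decreasing on $[-\zeta,\infty)$. A floor transfer at a time $t_j>0$ therefore cannot increase the weighted sum of $U$. Neither can discarding weights. Sharing at $t_j$ increases the sum by at most $C\varepsilon r/(r^2+t_k-t_j)$, and these terms total $\lesssim\varepsilon Nr\ell$.

Just after the transfer at time zero, the weighted sum is $\lesssim rt_k^{-1/2}$. At time $t_k$, we have $U\ge1/4$ on $[-r,r]$. Consequently
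$$M_k(r)/4\le Cr(t_k^{-1/2}+\Lambda)+\Xi_k,$$
where
$$\Xi_k=\sum_{j<k}\sum_iw_{ji}\big[U(t_{j+1},Z_{j+1,i})-\mathbb E\{U(t_{j+1},Z_{j+1,i})\mid Z_{ji}\}\big].$$
The weights are adapted and the units evolve independently. So $\mathbb E\Xi_k=0$, and (4) gives
$$\mathbb E\Xi_k^2\lesssim\sum_{j<k}\frac{q_j\,\Delta r^2}{(r^2+t_k-t_{j+1})^2}.$$

Taking means and using $\sum_{k\ge1}t_k^{-1/2}\lesssim N$ proves the first bound. For the second, take $r=\zeta$, square, and use
$$\zeta^2\sum_{k\ge1}(t_k^{-1}+\Lambda^2)\lesssim\ell\Lambda^2,\qquad \sum_{m\ge0}\frac{\Delta\zeta^2}{(\zeta^2+m\Delta/2)^2}\lesssim1 .$$

Finally, $\gamma(y)^{2/3}>z$ implies $y<\Delta^{1/3}z^{-1/2}$. Apply the first bound with $r=\zeta+\Delta^{1/3}z^{-1/2}$ and integrate over $z\in(0,1)$. This gives $\Gamma\lesssim N\Lambda(\zeta+\Delta^{1/3})$, which implies the third bound. ∎

**Lemma 4** (Near coincidences). *Let $\pi_k=\mathbb E\sum_{i\ne j}u_{ki}u_{kj}\mathbf 1\{|y_{ki}-y_{kj}|\le\varepsilon\}$. Then $\Delta\sum_{k\ge1}\pi_k\lesssim\varepsilon$.*

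*Proof.* A *tracer* starts on a uniformly chosen unit and follows that unit between grid times. At $t_k$ it is removed if its unit is dead or $\Omega_k$ fails. Otherwise it moves according to $T_k$, using independent randomness. Given all trajectories, its distribution is $u_k$ just before this move and $w_k$ just after it. Its moves depend only on the past, so Itô's formula applies to its dose.

By Lemma 3 and (1),
$$\varepsilon\Gamma+h^2\sum_k\mathbb EM_k(\zeta)\lesssim1.\tag{9}$$

*Step 1: total push.* Let $\Pi$ be the sum of $|y|$ over the tracer's floor transfers after time zero, where $y<0$ is its dose before the transfer. Choose a smooth increasing $\psi\le2$ with bounded first and second derivatives and $\psi(y)=y$ for $y\le1$.

From just after time zero until removal or time $1$, $\psi$ of the tracer's dose rises by at most $3$. A floor transfer raises its conditional mean by exactly $|y|$. Motion between grid times lowers its mean by at most $C$ in total, and sharing lowers it by at most $C\varepsilon\Gamma$. Hence $\mathbb E\Pi\lesssim1$.

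*Step 2: two tracers.* Run two conditionally independent tracers until either is removed, and let $D$ be the difference of their doses. Put $\varphi(D)=1-e^{-\sqrt{D^2+\Delta}}\in(0,1)$. Then
$$|\varphi'|\le1,\qquad \varphi''\ge\chi-1,\qquad \chi(D)=\Delta(D^2+\Delta)^{-3/2}e^{-\sqrt{D^2+\Delta}} .$$

At a grid time, move the tracers one after the other. A floor transfer is a push of size $|y|$ followed by a centered displacement of size at most $h$. It lowers the conditional mean of $\varphi$ by at most $|y|+h^2/2$. Sharing lowers it by at most $\varepsilon\gamma(y)$. By Step 1 and (9), the total expected loss from moves after time zero is $\lesssim1$.

During a grid interval, $\varphi$ is constant if the tracers occupy the same unit. Suppose they occupy different units, and let $z=|D|/\sqrt\Delta$ at the start of the interval. At each time in the interval, Chebyshev's inequality gives $|D|\le(z+C)\sqrt\Delta$ with probability at least $1/2$. On that event, $\chi(D)\gtrsim\Delta^{-1/2}e^{-2z}$. By Itô's formula, the mean of $\varphi$ gains at least $c\sqrt\Delta\,e^{-2z}-C\Delta$ over the interval.

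Since $\varphi$ is bounded,
$$\mathbb E\sum\sqrt\Delta\,e^{-2z}\lesssim1,$$
where the sum is over intervals on which the tracers occupy different units. By (2), the conditional probability that such an interval ends with $|D|\le\varepsilon$ is $\lesssim\varepsilon\Delta^{-1/2}e^{-2z}$. The expected sum of these probabilities bounds $\sum_{k\ge1}\pi_k$. Multiplying by $\Delta$ proves the lemma. ∎

**Lemma 5** (Weight energy). $Q\lesssim n^{-1}+\rho^2\ell\Lambda^2$.

*Proof.* Choose a bounded $C^2$ function $p$ with bounded derivatives, such that $p(y)=|y|^3$ on $[-1,1]$ and $p\ge1$ elsewhere. Put
$$G_k=\mathbb E\sum_iw_{ki}^2\{\Delta+p(y_{ki})\}.$$
On $\Omega_k$, for living units $i$ and $j$, we claim that
$$\begin{aligned}
\sum_mT_k(i,m)T_k(j,m)\{\Delta+p(y_{km})\}\le{}&(1+\Delta)p(y_{ki})\mathbf 1\{i=j\}\\
&+C\Delta\Big[\frac{\mathbf 1\{i,j\text{ in one cell}\}}{\text{cell size}}+\frac{\mathbf 1\{y_{ki},y_{kj}\le\zeta\}}{nh}\Big].
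\end{aligned}\tag{10}$$

There are three cases.

1. One of the two rows is a floor transfer. Its entries are $\lesssim1/(nh)$, and $\Delta+p\le2\Delta$ on its support. The sum vanishes unless both doses are at most $h+\varepsilon\le\zeta$.
2. Both rows are sharing rows. The sum vanishes unless the units are in one cell. The product of the retained fractions contributes at most $p(y_{ki})\mathbf 1\{i=j\}$, because $(1-\gamma)(\Delta+p)=p$. The other products have total mass at most $\{\gamma(y_{ki})+\gamma(y_{kj})\}/(\text{cell size})$. Now use $\gamma\cdot(\Delta+p)=\Delta$, and note that $\Delta+p$ varies by a bounded factor within a cell because $\varepsilon^3\le\Delta$.
3. One row follows the third rule of Algorithm 1. The sum vanishes unless $i=j$, and then $\Delta+p\le(1+\Delta)p$.

This proves (10).

Next, $\tfrac12\sigma^2p''+bp'\lesssim\min(|y|,1)$, so this drift is at most $\tfrac14+Cp$. Grid gaps are at most $2\Delta$, so Gronwall's inequality gives
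$$(1+\Delta)\,\mathbb E\{p(y_{ki})\mid Z_{k-1,i}\}\le(1+C\Delta)\{\Delta+p(y_{k-1,i})\}-\Delta/2 .$$
Multiply (10) by $u_{ki}u_{kj}$, sum over $i$ and $j$, and use $u_{ki}\le w_{k-1,i}$. For $k\ge1$, this yields
$$G_k\le(1+C\Delta)G_{k-1}-\frac\Delta2q_{k-1}+C\Delta\Big\{\frac{q_{k-1}+\pi_k}{n\varepsilon}+\frac{\mathbb EM_k(\zeta)^2}{nh}\Big\}.\tag{11}$$
At $k=0$ we have $u_{0i}\le1/n$, and the cell sizes sum to at most $n$. Thus (10) gives $G_0\lesssim1/n+\Delta\,\mathbb EM_0(\zeta)^2/(nh)$.

Since $n\varepsilon\to\infty$, the net coefficient of $q_{k-1}$ in (11) is at most $-\Delta/4$. Multiply (11) by $(1+C\Delta)^{-k}\in[e^{-C},1]$, sum over $k$, and use $\Delta q_{N-1}\le G_{N-1}$. This gives
$$Q\lesssim\frac1n+\frac{\Delta}{n\varepsilon}\sum_{k\ge1}\pi_k+\frac\Delta{nh}\sum_k\mathbb EM_k(\zeta)^2.\tag{12}$$
By Lemmas 3 and 4, $Q\lesssim n^{-1}+\rho^2\ell\Lambda^2+Q/(nh)$. The last term is absorbed because $nh\to\infty$. ∎

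## B Proofs of the main results

**Proof of Theorem 1.**

*Step 1: error on the working grid.* Write $V_k=V(t_k,\cdot)$ and $(x,y)^+=(x,y_+)$. By the Markov property,
$$\xi_{ki}=V_{k+1}(Z_{k+1,i}^+)-V_k(Z_{ki})$$
has conditional mean zero given all trajectories up to $t_k$. On $\bigcap_k\Omega_k$, telescoping gives
$$\widehat\theta=\frac1n\sum_iV_0(Z_{0i}^+)+\sum_{k,i}w_{ki}\xi_{ki}+\sum_{k,i}u_{ki}\Big\{\sum_jT_k(i,j)V_k(Z_{kj})-V_k(Z_{ki}^+)\Big\}.$$

The first sum has mean $\theta^{\rm grid}$ and variance at most $1/n$. By (4) and Lemma 1, the second has mean square $\lesssim Q$.

In the third sum, the term in braces is $\lesssim h^2\ell^{3/2}$ in absolute value for a floor transfer, by Lemma 2. For sharing at a dose $y\ge0$, Lemma 1 bounds it by a constant times
$$\varepsilon\ell\,\gamma(y)(y+\zeta)\le\varepsilon\ell\,(\Delta^{1/3}+\zeta)\gamma(y)^{2/3}.$$
Lemmas 3 and 5 now give
$$\mathbb E|\widehat\theta-\theta^{\rm grid}|\lesssim n^{-1/2}+\rho\ell^2\Lambda+\varepsilon N^{1/3}\ell^2\Lambda .$$
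Here $\rho\ell^2\Lambda=\rho\ell^3+\rho\varepsilon N\ell^3$. Since $N\le n^{21/20}$, we have $\rho\varepsilon N\ell^3\lesssim n^{-0.665}\ell^5$ and $\varepsilon N^{1/3}\ell^2\Lambda\lesssim n^{-0.6}\ell^7$. Therefore
$$\mathbb E|\widehat\theta-\theta^{\rm grid}|\lesssim n^{-1/2}+\rho\ell^3.$$
This is the asserted risk bound when $K=N$.

*Step 2: finer enforcement.* Suppose $K>N$. Then $N=\lfloor n^{21/20}\rfloor$ and $\rho\ell^3\lesssim n^{-1/2}$.

Evaluate $V$ along the process clamped at all $K$ visits. The resulting process starts with mean $\theta^{\rm grid}$ and ends with mean $\theta_K$. It is a martingale between visits and, by (5), does not jump at grid times. At any other visit with natural dose $y<0$, Lemma 1 bounds its jump by
$$C\ell\zeta|y|+C|y|\mathbf 1\{y<-\zeta/2\}.$$
The expected sum of the pushes $|y|$ is $\lesssim1$, by the argument with $\psi$ in Lemma 4. Each $y$ is reached in time $1/K$ from a nonnegative dose. By (2), the second terms therefore have expected sum
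$$\lesssim\sqrt Ke^{-K\zeta^2/C}\le\sqrt K\,n^{-2K/N}\lesssim1/n$$
for $C_0$ large.

For $K=\infty$, the jumps are replaced by the integral of $V'(t,X_t,0)$ against the reflection term. The mean of that term is $\lesssim1$ by the same argument with $\psi$. In both cases,
$$|\theta_K-\theta^{\rm grid}|\lesssim\ell\zeta+1/n\lesssim n^{-1/2}.$$
This completes the risk bound. Markov's inequality gives the coverage of Algorithm 2, and hence the upper bound on $L^\star_{n,K}$.

*Step 3: reduction to two models.* Suppose two models have targets at distance $d$ and sample laws within total variation $(1-2\alpha)/2$. The two-point inequality gives $R^\star_{n,K}\ge d/4$. Under the first model, an honest interval contains both targets with probability at least $(1-2\alpha)/2$. Thus $L^\star_{n,K}\ge d(1-2\alpha)/2$, as in Low [1997].

Take $(X_0,A_0)$ uniform on $\{1,\dots,J\}\times[-1,1]$, $b=0$ and $\sigma=1$. Let death be the only transition, with a Lipschitz hazard $\lambda(t,y)\in[1,2]$ common to all living states. These models belong to $\mathcal M$ because $B\ge2J$. With $A^K$ denoting the clamped Brownian dose,
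$$\theta_K=\bar f\;\mathbb E\exp\Big\{-\int_0^1\lambda(t,A^K_t)\,dt\Big\},\qquad \bar f=\frac1J\sum_{x\ge1}f(x)\ge\frac1J .$$
The null model has $\lambda\equiv1$. Let $\eta\in(0,1)$ be a small constant.

*Step 4: the root-$n$ term.* The alternative $\lambda\equiv1+\eta n^{-1/2}$ moves the target by $\gtrsim\eta n^{-1/2}$. Under both models, the lifetime is exponential and independent of the dose path. The Kullback–Leibler divergence of the samples is therefore $\lesssim\eta^2$, even with continuous observation.

*Step 5: the atom term.* We may assume $K\le n^{1/3}$, since otherwise $\rho_{n,K}\le n^{-1/2}$. Then $N=K$. Fix a nonzero smooth $\varpi:\mathbb R^2\to[0,1]$ supported in $(0,1)\times(-1,1)$, and take
$$\lambda(t,y)=1+\eta\sum_{k<K}\varpi\Big(\frac{t-t_k}{h^2},\frac yh\Big).$$
The bumps have disjoint supports because $h^2\le\Delta$. Let $I_k\le h^2$ be the time integral of the $k$th bump along a dose path.

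Reveal each unit's entire Brownian dose path, which has the same law under both models. Given this path and survival to $t_k$, survival to $t_{k+1}$ has probability $e^{-\Delta}$ under the null and $e^{-\Delta-\eta I_k}$ under the alternative. The divergence of the second Bernoulli law from the first is $\lesssim\eta^2I_k^2/\Delta$.

For $I_k$ to be positive, the path must visit $[-h,h]$ within time $h^2$ of $t_k$. This has probability $\lesssim h$, because $A_{t_k}$ has density at most $1/2$. Hence $\mathbb EI_k^2\lesssim h^5$. By the chain rule, the divergence of the samples is $\lesssim\eta^2nK^2h^5=\eta^2$.

Under the policy, $\sum_kI_k\le1$, so the targets differ by $\gtrsim\eta\sum_k\mathbb EI_k$, now computed along $A^K$. Given $A^K_{t_k}=0$, Brownian scaling gives $\mathbb EI_k=c_\varpi h^2$ with $c_\varpi>0$. On the event $\{A_0<0\}$,
$$A^K_{t_k}=W_{t_k}-\min_{j\le k}W_{t_j}.$$
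Sparre Andersen's theorem states that a random walk with symmetric continuous steps stays negative for $k$ steps with probability $\binom{2k}k4^{-k}$ [Feller, 1971, Chapter XII]. By time reversal,
$$P(A^K_{t_k}=0)\ge\frac12\binom{2k}k4^{-k}\gtrsim(k+1)^{-1/2}.$$
The targets therefore differ by $\gtrsim\eta\sqrt Kh^2=\eta\rho_{n,K}$.

For small $\eta$, Pinsker's inequality shows that both pairs of models satisfy the condition of Step 3. Taking the larger of the two separations proves the lower bounds. ∎

**Proof of Theorem 2.** Now $N\le n^{1/3}$ and $h=(nN)^{-1/5}$. As before, $\varepsilon\le h$, $h^2\le\Delta/2$ and $nh\to\infty$, and the good events fail with probability $\lesssim1/n$. Let $V$ be the value function with no clamps after time zero, so that $\theta^{\rm once}=\mathbb EV(0,X_0,(A_0)_+)$.

Step 1 of the proof of Lemma 1 gives $|V'|\lesssim1$. In the proof of Lemma 2, take $k=0$ and run $H$ up to $s=1$. The terminal value is zero because $V(1,x,\cdot)$ is constant. The floor transfers, which occur only at time zero, therefore cost $\lesssim h^2\ell$. All sharing steps together cost $\lesssim\varepsilon N\lesssim n^{-1/2}$.

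In the proof of Lemma 4, there are no floor transfers after time zero, and sharing lowers the mean of $\varphi$ by at most $2\varepsilon N\le1$. Its conclusion therefore holds. In (10)–(12), the term with denominator $nh$ appears only at $k=0$, where $M_0\le1$. Thus
$$Q\lesssim\frac1n+\frac\Delta{nh}=\frac1n+h^4.$$
The decomposition in Step 1 of the preceding proof, with the clamp applied only at $k=0$, gives
$$\mathbb E|\widehat\theta-\theta^{\rm once}|\lesssim n^{-1/2}+(nN)^{-2/5}\ell .$$
If $K>N$, the second term is $\lesssim n^{-8/15}\ell\lesssim n^{-1/2}$. This proves the risk bound, and Markov's inequality gives coverage and the length bound.

For the lower bounds, Steps 3 and 4 are unchanged. In Step 5 we may assume $K\le n^{1/4}$, so that $N=K$. Keep only the bump with $k=0$. The divergence is then $\lesssim\eta^2nKh^5=\eta^2$. Since $P(A_0<0)=1/2$, the targets differ by $\gtrsim\eta h^2=\eta(nK)^{-2/5}$. Step 3 completes the proof. ∎
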